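# Reweighted Oblivious Landmarks and a Nearly Sharp Square-Root Law on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cross-kernel approximations $K(x,Z)MK(Z,y)$ in which the landmarks $Z$ and the weight matrix $M$ are both drawn before the data are seen. Errors are measured relative to the kernel diagonal, in exact arithmetic. For $(1+x^\top y)^d$ on the unit sphere of $\mathbb R^n$, at any fixed accuracy and failure probability, $O(\sqrt d)$ landmarks on random lines suffice in every dimension, with $M\succeq0$. Conversely, at error $1/10$ and failure probability $1/100$, every choice of landmarks and positive semidefinite weights needs at least $c\min\{n,\sqrt d/\log^2(2+d)\}$ landmarks. The lower bound assumes no separation or conditioning. The same bounds hold for the Gaussian kernel, with the inverse bandwidth in place of $\sqrt d$. On the unit ball, with $n\ge d$, error $1/2$ and failure probability $e^{-d}$, any weight matrix needs exponentially many landmarks. If one scalar factor depending on the norm of each query is allowed, the count on the ball has order exactly $\sqrt d$ for positive semidefinite weights and fixed small error parameters.

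## 1 The landmark question and the scope of the results

In Oberwolfach Report 44/2014, Király [2] proposed a guarantee for the approximation $K(x,Z)K(Z,Z)^{-1}K(Z,y)$ of the degree-$d$ polynomial kernel. About $Dd\log n$ ambient Gaussian landmarks were to suffice on a $D$-dimensional algebraic manifold in $\mathbb R^n$. Ferudun [1], whose account of the proposal we follow, disproved it for $d=1$ on a unit circle. That paper leaves open higher degrees, other sampling rules, reweighting and the Gaussian kernel. These cases share one question: how many landmarks are needed when they must be chosen without seeing the data?

We treat the two kernels

$$k(x,y)=(1+x^\top y)^d,\quad \omega:=\sqrt{d/2},\qquad\text{and}\qquad k(x,y)=e^{-\omega^2|x-y|^2/2},\quad\omega\ge1 .$$

A *scheme of size $m$* is a random pair $(Z,M)$ consisting of landmarks $z_1,\dots,z_m\in\mathbb R^n$ and a real $m\times m$ matrix. Their joint law is arbitrary. The approximant is

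$$\tilde k(x,y)=K(x,Z)\,M\,K(Z,y),\qquad K(x,Z)=(k(x,z_j))_{j=1}^m. \tag{1}$$

The scheme is *positive* if $M\succeq0$. This includes plain, regularized and positively rescaled Nyström approximations. For $0<\varepsilon,\delta\le1/2$, the scheme is *$(\varepsilon,\delta)$-accurate* on a set if every fixed pair $x,y$ in that set satisfies

$$\mathbb P\Big\{|\tilde k(x,y)-k(x,y)|>\varepsilon\sqrt{k(x,x)k(y,y)}\Big\}\le\delta. \tag{2}$$

Let $m_*$ be the least size of a positive scheme that is $(\varepsilon,\delta)$-accurate on the unit sphere $S^{n-1}$, $n\ge2$. For $\varepsilon\le1/10$ and $\delta\le1/100$, Theorems 4 and 9 give

$$c\min\Big\{n,\frac{\omega}{\log^2(2+\omega)}\Big\}\ \le\ m_*\ \le\ \frac{C\omega}{\varepsilon^2}\log^2\frac1{\varepsilon\delta}+\frac{C}{(\varepsilon\delta)^{12}}. \tag{3}$$

Throughout, $c,C$ are positive absolute constants that may change from line to line.

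The ambient dimension can therefore be removed from the count. In high dimension, the correct dependence on the degree is $\sqrt d$, up to two logarithms. Theorem 3 gives a uniform version on submanifolds of the sphere; for the polynomial kernel it requires the degree to dominate the metric entropy and $1/\varepsilon$. Section 6 treats the ball. Section 7 shows that changing the landmarks alone, while keeping the Nyström weights, cannot remove the dependence on $n$.

Exact reconstruction from landmarks that span the feature space is due to Király, Kreuzer and Theran [3]. Altschuler and Parrilo [4] bound approximation ranks on a given variety. Balcan, Blum and Vempala [5] build features from kernel evaluations at data points, and ask what is possible for standard kernels without access to data.

Dimension-free oblivious features are available from random Fourier features [6], including on manifolds [9], and from the recursive tensor sketches of Ahle et al. [8]. Those constructions do not supply a small landmark set whose kernel sections span the features. Meyer, Swartworth and Woodruff [10] prove lower bounds for a related model of rank-one measurements under a conditioning hypothesis. We cannot assume good conditioning here, since our upper bound itself relies on cancellation.

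Several ingredients are borrowed. We use the Fourier representation in [6], the approximation of spherical polynomial kernels by Gaussians in [7], finite differences as in [11], and Hermite features as in [12]. Counting sign changes along a Gaussian great circle is Kane's method [13] for polynomial threshold functions. His count is governed by the degree. The main new step here, Proposition 8, yields a count governed by the number of terms, for expansions that are typically of unit size.

## 2 Finite differences and Hermite features

Both kernels factor as $k(x,z)=W(x)W(z)\kappa(x^\top z)$. In the polynomial case $W=1$ and $\kappa(t)=(1+t)^d$. In the Gaussian case $W(x)=e^{-\omega^2|x|^2/2}$ and $\kappa(t)=e^{\omega^2t}$.

If $\psi_1,\dots,\psi_L$ are complex linear combinations of the sections $k(\cdot,z_j)$, then $\operatorname{Re}\sum_l\psi_l(x)\overline{\psi_l(y)}$ has the form (1) with $M\succeq0$. We construct schemes in this way.

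**Lemma 1.** *Let $I\subset\mathbb N_0^p$ be finite and downward closed. In the polynomial case assume $|\beta|\le d$ for all $\beta\in I$. Let $q$ be a polynomial with exponents in $I$, and let $T,\eta>0$. For all sufficiently small $\tau>0$ there are coefficients $c_\gamma$ with*

$$\Big|q(u)-\sum_{\gamma\in I}c_\gamma\,\kappa(\tau\gamma^\top u)\Big|\le\eta,\qquad u\in[-T,T]^p.$$

*Proof.* Take the forward difference of order $\beta$ and step $\tau$ of $t\mapsto\kappa(t^\top u)$ at $t=0$. It involves only the points $\tau\gamma$ with $\gamma\le\beta$. After division by $\tau^{|\beta|}$, it converges uniformly on the cube to $\kappa^{(|\beta|)}(0)u^\beta$. This derivative of $\kappa$ is nonzero. $\square$

Given $g_1,\dots,g_p\in\mathbb R^n$, the $|I|$ landmarks $\tau\sum_i\gamma_ig_i$ therefore reproduce $W(x)q(g_1^\top x,\dots,g_p^\top x)$ within $\eta W(x)$, whenever all $|g_i^\top x|\le T$. On the sphere, $W$ is constant.

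The next lemma handles degrees that are small compared with the requested precision. Let $h_r$ be the orthonormal Hermite polynomials for $N(0,1)$, and put

$$\sigma=\sum_{r=0}^d i^r\,2^{-d/2}\binom dr^{1/2}h_r .$$

For unit vectors $x,y$ and $g\sim N(0,I_n)$, Hermite orthogonality gives

$$\mathbb E\,\sigma(g^\top x)\overline{\sigma(g^\top y)}=2^{-d}(1+x^\top y)^d. \tag{4}$$

The phases $i^r$ do not affect (4), but they control a higher moment.

**Lemma 2.** *In $L^3(N(0,1))$ we have $\|\sigma\|_3\le Cd^{5/4}$.*

*Proof.* Put $F(z)=\sum_{j\ge0}z^j/\sqrt{j!}$. We first prove

$$|F(z)|\le C(1+|z|)^2\exp\big(\tfrac12\max\{\operatorname{Re}z^2,0\}\big). \tag{5}$$

The function $q(s)=(\Gamma(s+\frac12)/\Gamma(s+1))^{1/2}$ satisfies

$$-\frac{q'(s)}{q(s)}=\frac12\int_0^\infty\frac{e^{-st}}{1+e^{t/2}}\,dt.$$

It is therefore completely monotone on $[0,\infty)$. By Bernstein's theorem, $q(j/2)=\int_0^1t^j\,d\nu(t)$ for a finite positive measure $\nu$. The duplication formula gives $1/\sqrt{j!}=\pi^{1/4}2^{-j/2}q(j/2)/\Gamma(\frac{j+1}2)$. Hence $F(z)=\pi^{1/4}\int E(tz/\sqrt2)\,d\nu(t)$, where

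$$E(w)=\sum_{j\ge0}\frac{w^j}{\Gamma(\frac{j+1}2)}=\frac1{\sqrt\pi}+we^{w^2}+\frac{2w^2}{\sqrt\pi}\int_0^1e^{(1-s^2)w^2}ds .$$

This implies (5).

Now use $e^{\alpha u-\alpha^2/2}=\sum_r\alpha^rh_r(u)/\sqrt{r!}$ with $\alpha=i\omega e^{i\theta}$. Extracting a Fourier coefficient gives

$$\sigma(u)=\sqrt{\frac{d!}{d^d}}\int_0^{2\pi}e^{-id\theta}F(\omega e^{i\theta})\,e^{\alpha u-\alpha^2/2}\,\frac{d\theta}{2\pi}.$$

Write $s=\sin^2\theta$. A Gaussian integral gives $\|e^{\alpha u-\alpha^2/2}\|_3=e^{\omega^2(1+s)/2}$. By (5), $|F(\omega e^{i\theta})|\le Cd\,e^{\omega^2(1-s)/2}$. The prefactor is at most $Cd^{1/4}e^{-\omega^2}$ by Stirling's formula. Minkowski's inequality finishes the proof. $\square$

## 3 Dimension-free bounds on the sphere

Say that a set has *covering parameters* $(A,D)$, where $A\ge2$ and $D\ge1$, if it has an $\eta$-net of size at most $(A/\eta)^D$ for each $0<\eta\le1$.

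**Theorem 3.** *Put $H=D\log(AD(1+\omega)/\varepsilon)+\log(1/\delta)$. In the polynomial case assume $d\ge C\max\{1/\varepsilon,H\}$. There is a positive scheme of size*

$$m\le C\varepsilon^{-2}H\big(\omega\sqrt H+\log(1/\varepsilon)\big) \tag{6}$$

*with the following property. For each fixed $\mathcal X\subset S^{n-1}$ with covering parameters $(A,D)$, with probability at least $1-\delta$,*

$$|\tilde k(x,y)-k(x,y)|\le\varepsilon\,k(x,x)\qquad\text{for all }x,y\in\mathcal X.$$

*With $H=\log(1/(\varepsilon\delta))$ instead, the same hypothesis and size bound give a positive scheme that is $(\varepsilon,\delta)$-accurate on the whole sphere.*

*Proof.* On the sphere, the normalized polynomial kernel is $(1-s)^d$ with $s=|x-y|^2/4$. Moreover,

$$0\le e^{-ds}-(1-s)^d\le ds^2e^{-ds}\le1/d. \tag{7}$$

For either kernel it thus suffices to approximate $e^{-\omega^2|x-y|^2/2}=\mathbb E\cos(\omega g^\top(x-y))$ within $\varepsilon/2$.

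Take $L=\lceil C\varepsilon^{-2}H\rceil$ independent standard Gaussian vectors $g_l$, and put $T=C\sqrt H$. We claim that, with probability at least $1-\delta$, all $x,y\in\mathcal X$ satisfy

$$\Big|\frac1L\sum_l\cos(\omega g_l^\top(x-y))-e^{-\omega^2|x-y|^2/2}\Big|\le\frac\varepsilon4,\qquad\max_l|g_l^\top x|\le T. \tag{8}$$

For a single pair and $H=\log(1/(\varepsilon\delta))$, this follows from Hoeffding's inequality and the Gaussian tail bound.

For general $\mathcal X$, Dudley's entropy bound gives

$$\mathbb E\sup_{x,x'\in\mathcal X,\ |x-x'|\le\eta}|g^\top(x-x')|\le C\eta\sqrt{D\log(A/\eta)}.$$

By passing to an $\eta$-net, the expected supremum of the first expression in (8) is at most

$$C\sqrt{D\log(A/\eta)}\,(L^{-1/2}+\omega\eta).$$

This is at most $\varepsilon/8$ for $\eta=(c\varepsilon/(AD(1+\omega)))^2$. The bounded-differences inequality gives the first part of (8). The second follows from $\mathbb E\sup_{\mathcal X}|g^\top x|\le C\sqrt{D\log A}$, Gaussian concentration and a union bound over $l$, since $\log L\le CH$.

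Let $r=\lceil e^2\omega T+\log(24/\varepsilon)\rceil$. The degree-$r$ Taylor polynomial of $e^{i\omega u}$ has error at most $e^{-r}\le\varepsilon/24$ on $[-T,T]$. In the polynomial case, the hypothesis ensures $r\le d$. By Lemma 1, for small $\tau$ the landmarks

$$j\tau g_l,\qquad 0\le j\le r,\quad1\le l\le L,$$

yield functions $\psi_l$ with $|\psi_l(x)-e^{i\omega g_l^\top x}|\le\varepsilon/12$ whenever $|x|=1$ and $|g_l^\top x|\le T$. On the event (8), the kernel $L^{-1}\operatorname{Re}\sum_l\psi_l(x)\overline{\psi_l(y)}$ has error at most $\varepsilon/2$. Multiply it by the constant $k(x,x)$. The size $L(r+1)$ satisfies (6). $\square$

To compare with Király's count, suppose that generic affine subspaces of codimension greater than $D$ miss $\mathcal X$. Suppose also that generic ones of codimension at most $D$ meet it in at most $N_0$ path components. Then [16, Theorem 2.6] allows $A=Cn^{5/2}N_0^{1/D}$. Under the degree hypothesis of Theorem 3, the polynomial bound (6) is at most

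$$C\varepsilon^{-2}d\,\big(D\log(nd/\varepsilon)+\log(N_0/\delta)\big).$$

This has the proposed form $Dd\log n$ up to logarithms, and it holds simultaneously for all pairs in $\mathcal X$.

For a fixed pair, the degree hypothesis can be dropped.

**Theorem 4.** *For either kernel, every $n$ and all $0<\varepsilon,\delta\le1/2$, some positive scheme that is $(\varepsilon,\delta)$-accurate on $S^{n-1}$ satisfies the upper bound in (3). For the Gaussian kernel the last term can be omitted.*

*Proof.* Theorem 3 covers all cases except, possibly, polynomial kernels with $d\le C/(\varepsilon\delta)$. For these use the landmarks $jg_l$, with $0\le j\le d$ and $1\le l\le L$. By the Vandermonde determinant, the functions $(1+ju)^d$ span all polynomials of degree at most $d$. We may therefore take the features $\sigma(g_l^\top x)$ exactly.

The variables $Y_l=\operatorname{Re}\sigma(g_l^\top x)\overline{\sigma(g_l^\top y)}$ have mean (4). By Lemma 2 and Cauchy–Schwarz, $\mathbb E|Y_l|^{3/2}\le Cd^{15/4}$. The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum X_l|^p\le2\sum\mathbb E|X_l|^p$ for independent centered variables and $1\le p\le2$. It gives

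$$\mathbb P\Big\{\Big|\frac1L\sum_lY_l-\mathbb EY_1\Big|>\varepsilon\Big\}\le Cd^{15/4}\varepsilon^{-3/2}L^{-1/2}.$$

Take $L=\lceil Cd^{15/2}\varepsilon^{-3}\delta^{-2}\rceil$. Then $L(d+1)\le C(\varepsilon\delta)^{-12}$. $\square$

## 4 Growth of short kernel expansions

An accurate feature map must oscillate on the scale $1/\omega$. Along a line, the number of landmarks limits such oscillation by a classical argument of Descartes–Sylvester type.

**Lemma 5.** *A nonzero real function $\sum_{j\le m}c_j(a_j+b_js)^p$ with $p\in\mathbb N_0$, or $\sum_{j\le m}c_je^{b_js}$, has at most $3m$ distinct real zeros.*

*Proof.* For powers, discard zero terms and write $\ell_j=a_j+b_js$. The cases $m=1$ and $p=0$ are immediate. Otherwise, divide by $\ell_1^p$ and differentiate. The result is $\ell_1^{-p-1}$ times a sum of $m-1$ powers of exponent $p-1$.

If that sum vanishes identically, the original function is a multiple of $\ell_1^p$. If not, apply induction and Rolle's theorem on the at most two intervals where $\ell_1\neq0$. This gives at most $3(m-1)+2+1$ zeros. For exponentials, the same argument uses a single interval. $\square$

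A sphere contains no lines, so we will count zeros on circles by Jensen's formula. This requires a bound at complex points that is independent of the coefficients. In the next two lemmas,

$$f(x)=\sum_{j=1}^mc_j(a_j+z_j^\top x)^d,\qquad x\in\mathbb R^m,\quad m\ge2,\quad d\ge8m, \tag{9}$$

with arbitrary real parameters. Put $\Lambda=3200m^5$ and $Q=1000m$. The vectors $g,h$ are independent standard Gaussians in $\mathbb R^m$, and derivative tensors carry the Frobenius norm.

**Lemma 6.** *Outside an event of probability at most $0.01$, the inequality $|f(g)|\le1$ implies*

$$\|D^rf(g)\|\le\Lambda^r\qquad(0\le r\le4m). \tag{10}$$

*Proof.* Fix $r<4m$. The tensor $D^rf$ takes values in the span of the $z_j^{\otimes r}$. In an orthonormal basis of this span it has at most $m$ coordinates $F_a$, each a sum of $m$ powers of affine forms.

Suppose $\|D^rf\|\le\Lambda^r$ and $\|D^{r+1}f\|>\Lambda^{r+1}$. Then one of at most $m^2$ pairs $(a,i)$ satisfies

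$$|F_a|\le\Lambda^r,\qquad|\partial_iF_a|>\Lambda^{r+1}/m.$$

On a line parallel to the $i$th axis, $F_a$ is constant or has at most $3m+1$ intervals of monotonicity, by Lemma 5. Within each interval, the two inequalities hold on a set of length at most $2m/\Lambda$.

The one-dimensional Gaussian density is less than one. Summing over $a,i,r$ bounds the probability by $4m\cdot m^2(3m+1)\cdot2m/\Lambda\le0.01$. $\square$

Write $\|q\|_1$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative.

We use the following consequence of Newton interpolation. Suppose $p\le m$ nodes lie in the closed unit disc, and $0<\gamma\le1$. If $\psi$ is holomorphic and bounded by $B$ on the $\gamma$-neighborhood of their convex hull, then it agrees at the nodes with a polynomial $\pi$ satisfying

$$\deg\pi<p,\qquad\|\pi\|_1\le B(2/\gamma)^m. \tag{11}$$

Indeed, the Hermite–Genocchi formula and Cauchy's estimate bound the divided difference of order $r$ by $B\gamma^{-r}$. The corresponding Newton basis polynomial has norm at most $2^r$.

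The next lemma collects nearly parallel terms into groups and assigns each group an effective coefficient. Cancellation within a group is unrestricted.

**Lemma 7.** *There is a decomposition $f=\sum_Gf_G$ into at most $m$ parts, with numbers $b_G\ge0$ and affine forms $\ell_G(x)=a_G+z_G^\top x$, $a_G^2+|z_G|^2=1$, such that the following hold.*

*(a) If $x\in\mathbb C^m$ and $|(1,x)|\le4Q$, then*

$$|f_G(x)|\le m^{Cm}\,b_G\,(|\ell_G(x)|+2/d)^d.$$

*(b) Let $x\in\mathbb R^m$ satisfy $|(1,x)|\le Q$, $|\ell_G(x)|\ge1/Q$ and the derivative bounds (10). Suppose no nonzero affine form in (9) vanishes at $x$. Then*

$$b_G|\ell_G(x)|^d\le B_G:=\big(m(1+d|z_G|)\big)^{Cm}.$$

*Proof.* Discard zero terms. Regard $v_j=(a_j,z_j)$ as points of real projective space with the angle metric. Begin with a closed ball of radius $r_0=1/(Q^4d)$ around each. Whenever two balls meet, replace them by a ball that contains both and whose radius is the sum of their radii. This ends with disjoint balls of radii at most $mr_0$, which define the groups.

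Fix a group $G$, with radius $\rho$ and unit center $v=(a_G,z_G)$. Let $\varphi_j$ be the angle between the lines of $v_j$ and $v$. Then

$$\varphi_j\le\rho\quad(j\in G),\qquad\varphi_j\ge\rho+r_0\quad(j\notin G).$$

For $j\in G$, rescale $v_j$ and adjust $c_j$ so that $v_j=v+u_j/d$ with $u_j\perp v$. We have $|u_j|=d\tan\varphi_j\le Q^{-3}$. Let $f_G$ be the sum of these terms, and define

$$b_G=\max_{|\beta|<m}\Big|\sum_{j\in G}c_ju_j^\beta\Big|,\qquad\beta\in\mathbb N_0^{m+1}.$$

Write $X=(1,x)$ and $\ell=\ell_G(x)=v^\top X$.

For (a), apply (11) with $\gamma=1$ to $\psi(t)=(\ell+t/d)^d$ at the nodes $u_j^\top X$, $j\in G$. These lie in the unit disc. Then $f_G(x)=\sum_{j\in G}c_j\pi(u_j^\top X)$. For $r<m$,

$$\Big|\sum_{j\in G}c_j(u_j^\top X)^r\Big|\le b_G\Big(\sum_i|X_i|\Big)^r,$$

and (a) follows.

For (b), put $\ell_j=v_j^\top X$, $\mu_j=c_j\ell_j^d$ and $\xi_j=d\,z_j/\ell_j$ for every $j$. For a multi-index $\alpha$ of order $r\le4m$,

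$$\partial^\alpha f(x)=\frac{d(d-1)\cdots(d-r+1)}{d^r}\sum_j\mu_j\xi_j^\alpha .$$

The fraction is at least $2^{-r}$. Thus (10) implies

$$\Big|\sum_j\mu_jq(\xi_j)\Big|\le m^{Cm}\|q\|_1\qquad\text{if }\deg q\le4m. \tag{12}$$

We construct a polynomial $q$ that extracts one of the moments defining $b_G$. Set $\xi_0=d\,z_G/\ell$ and

$$y(\xi)=\big(-(\xi-\xi_0)^\top x,\ \xi-\xi_0\big).$$

Each coordinate of $y$ is affine in $\xi$, with coefficient norm at most $m^C(1+d|z_G|)$. With $w_j=v_j/\ell_j$, we have $y(\xi_j)=d(w_j-v/\ell)$. To check this, note that the last $m$ coordinates agree and both sides are orthogonal to $X$.

Let $P$ be the orthogonal projector onto $v^\perp$, and put

$$t(y)=|Py|^2-\sin^2\!\rho\ |y+d\,v/\ell|^2.$$

This is a quadratic polynomial in $y$ of norm at most $m^C$, because $d\rho/|\ell|\le1$. Its value at $y(\xi_j)$ is

$$t_j=d^2|w_j|^2(\sin^2\varphi_j-\sin^2\rho).$$

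For $j\in G$ we have $|\ell_j|\ge1/(2Q)$ and $|w_j|\le4Q$, so $t_j\in[-1,0]$. For $j\notin G$, use $|w_j|\ge1/Q$, which follows from $w_j^\top X=1$. Since $\sin^2(\rho+r_0)-\sin^2\rho\ge r_0^2/4$, we get $t_j\ge2\gamma$ with $\gamma=Q^{-10}/8$.

Let $\Pi(t)=\prod_{j\notin G}(1-t/t_j)$. On $\operatorname{Re}t\le\gamma$ we have $|1/\Pi|\le2^m$. Interpolate $1/\Pi$ at the nodes $t_j$, $j\in G$, by (11), and multiply the interpolant by $\Pi$. The resulting polynomial $\chi$ has degree less than $m$ and norm at most $m^{Cm}$. It satisfies $\chi(t_j)=1$ for $j\in G$ and $\chi(t_j)=0$ otherwise.

Fix $|\beta|<m$. For $j\in G$, the numbers

$$s_j:=\ell\,v^\top y(\xi_j)=d(\ell/\ell_j-1)=-u_j^\top X/\ell_j$$

lie in $[-1,1]$, and $Py(\xi_j)=u_j/\ell_j$. By (11), some $\pi$ with $\deg\pi<m$ and $\|\pi\|_1\le e^22^m$ satisfies

$$\pi(s_j)=(1+s_j/d)^{d-|\beta|}=(\ell/\ell_j)^{d-|\beta|}\qquad(j\in G).$$

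Take $q=\chi(t(y))\,\pi(\ell v^\top y)\,(Py)^\beta$, as a polynomial in $\xi$. Its degree is less than $4m$, and $\|q\|_1\le(m(1+d|z_G|))^{Cm}$. By construction,

$$\sum_j\mu_jq(\xi_j)=\ell^{\,d-|\beta|}\sum_{j\in G}c_ju_j^\beta .$$

Now (12) and $|\ell|\le Q$ prove (b). $\square$

We also need Nazarov's inequality [14, Theorem 1]. For a centered Gaussian vector $Y\in\mathbb R^p$ with unit variances, any thresholds $y_i$ and any $s>0$,

$$\mathbb P\{Y_i\le y_i\ \forall i\}-\mathbb P\{Y_i\le y_i-s\ \forall i\}\le s\big(\sqrt{2\log p}+2\big). \tag{13}$$

**Proposition 8.** *Let $f$ have the form (9), or the form $\sum_{j\le m}c_je^{z_j^\top x}$ on $\mathbb R^m$ with real parameters and $m\ge2$. Suppose $\mathbb P\{|f(g)|<1\}>0.95$. Then, with probability at least $0.9$,*

$$|f(g\cos\theta+h\sin\theta)|\le m^{Cm}\qquad\text{for all }\theta\in\mathbb C\text{ with }|\theta|\le\theta_*:=c/\log m. \tag{14}$$

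*The constants do not depend on $d$ or on the parameters of $f$.*

*Proof.* First consider (9). For $0<s\le1/4$ we have

$$\mathbb P\{|\ell_G(g)|\le s\}\le2s. \tag{15}$$

If $|z_G|\ge1/2$, the density of $\ell_G(g)$ is less than one everywhere. Otherwise its mean is at distance more than $0.6$ from $[-1/4,1/4]$, and any Gaussian density is less than one that far from its mean. The case $z_G=0$ is immediate.

Groups with $b_G=0$ can be ignored by Lemma 7(a). For the others, define the deterministic numbers $R_G=(B_G/b_G)^{1/d}$. Lemmas 6 and 7(b), together with (15) and Markov's inequality for $|(1,g)|^2$, give

$$\mathbb P\{|\ell_G(g)|\le R_G\ \forall G\}\ge0.95-0.01-\frac{2m}Q-\frac{m+1}{Q^2}\ge0.93 .$$

In particular, (15) forces $R_G\ge1/4$.

This event is an intersection of at most $2m$ half-spaces. Apply (13), omitting the constraints with $z_G=0$, which hold deterministically. For $\tau=c/\sqrt{\log m}\le1/8$, with probability at least $0.92$,

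$$|\ell_G(g)|\le R_G-2\tau|z_G|\qquad\text{for all }G.$$

Outside a further event of probability $0.01$, we have $|g|,|h|\le Q$ and $|z_G^\top g|,|z_G^\top h|\le C\sqrt{\log m}\,|z_G|$ for all $G$.

Assume all these bounds, and let $x=g\cos\theta+h\sin\theta$ with $|\theta|\le\theta_*$. If the constant in $\theta_*$ is small enough, then $|(1,x)|\le4Q$ and $|\ell_G(x)-\ell_G(g)|\le\tau|z_G|$. Hence $p_G=\max\{|\ell_G(x)|,1/8\}$ satisfies $p_G\le4Q$ and $p_G+\tau|z_G|\le R_G$. Lemma 7(a) gives

$$|f_G(x)|\le m^{Cm}e^{16}B_G\Big(\frac{p_G}{R_G}\Big)^d\le m^{Cm}(1+d|z_G|)^{Cm}\exp\Big(-\frac{\tau d|z_G|}{8Q}\Big).$$

Maximizing over $d|z_G|\ge0$ bounds this by $m^{Cm}$, with a larger $C$. Summing over the groups proves (14).

For exponentials, put $f_d(x)=\sum_jc_j(1+z_j^\top x/d)^d$. These functions converge to $f$ locally uniformly on $\mathbb C^m$. By Fatou's lemma, they satisfy the hypothesis for all large $d$. With probability at least $0.9$, the bound (14) holds for infinitely many $f_d$, and it then holds for $f$. $\square$

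## 5 The square-root lower bound

**Theorem 9.** *For either kernel and $n\ge2$, every positive scheme that is $(1/10,1/100)$-accurate on $S^{n-1}$ has*

$$m\ge c\min\Big\{n,\frac{\omega}{\log^2(2+\omega)}\Big\}.$$

*Proof.* After adding a landmark of weight zero if necessary, we may assume $2\le m\le cn$ and $\omega\ge4$. In the polynomial case we may also assume $d\ge8m$. In all other cases the conclusion is immediate.

Put $\theta_0=4/\omega$. By (7), the normalized kernel is less than $0.01$ for unit vectors at angle $\theta_0$.

Choose a uniformly random orthonormal pair $(x,x')$, independently of the scheme, and put $y=x\cos\theta_0+x'\sin\theta_0$. With probability at least $0.97$, the entries at $(x,x)$, $(y,y)$ and $(x,y)$ all have relative error at most $1/10$. Fix a realization $(Z,M)$ for which this remains true over the choice of the pair.

On the sphere, $M^{1/2}K(Z,x)/\sqrt{k(x,x)}$ depends only on the projection of $x$ onto an $m$-dimensional subspace containing the landmarks. Write it as $\Phi(\bar x)$, where $\bar x\in\mathbb R^m$ is $\sqrt n$ times that projection. Every linear functional of $\Phi$ extends to a function on $\mathbb R^m$ of the kind in Proposition 8.

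Jiang and Ma [15, Theorem 1] prove that $\sqrt n$ times a $p\times q$ block of a Haar orthogonal matrix approaches a standard Gaussian matrix in total variation when $pq/n\to0$. Since $m\le cn$ with $c$ small, we may replace $(\bar x,\bar x')$ by $(g,h)$ at a cost of $0.01$ in probability. Writing $g_\theta=g\cos\theta+h\sin\theta$, the event

$$\mathcal E=\Big\{|\Phi(g)|^2,\ |\Phi(g_{\theta_0})|^2\in[0.9,1.1],\quad\Phi(g)^\top\Phi(g_{\theta_0})\le0.11\Big\}$$

has probability at least $0.96$.

Let $\zeta\sim N(0,I_m)$ be independent of $g,h$, and put $f=\zeta^\top\Phi$. Given $(g,h)$ in $\mathcal E$, the values $f(g)$ and $f(g_{\theta_0})$ are centered jointly Gaussian, with correlation at most $0.13$. They thus have opposite signs with overall probability at least

$$0.96\,\arccos(0.13)/\pi>0.4 .$$

By stationarity of $g_\theta$, the same holds for each pair of angles $j\theta_0,(j+1)\theta_0$.

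Let $J=\lfloor\theta_*/(2\theta_0)\rfloor$, and let $N$ count the sign changes among the first $J$ pairs. Since $N\le J$ and $\mathbb EN\ge0.4J$,

$$\mathbb P\{N\ge J/5\}\ge1/4. \tag{16}$$

For fixed $\zeta$,

$$\mathbb P\{|f(g)|\ge5\mid\zeta\}\le0.04+\mathbb P\{\mathcal E,\ |f(g)|\ge5\mid\zeta\}.$$

The last term has mean at most $2e^{-25/2.2}<10^{-4}$. It is therefore below $0.01$ outside a set of $\zeta$ of probability $0.01$. For the remaining $\zeta$, Proposition 8 applies to $f/5$. Consequently, with probability at least $0.89$,

$$\sup_{\theta\in\mathbb C,\ |\theta|\le\theta_*}|f(g_\theta)|\le5m^{Cm}.$$

Also, $|f(g)|\ge0.01$ with probability at least $0.95$, by conditioning on $(g,h)$ in $\mathcal E$.

These two events and the event in (16) occur together with positive probability. For such an outcome, $\theta\mapsto f(g_\theta)$ is entire and has at least $J/5$ zeros in $|\theta|\le\theta_*/2$. Jensen's formula gives

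$$\frac J5\log2\le\log\big(500\,m^{Cm}\big).$$

Since $J+1\ge\omega\theta_*/8$, we obtain $\omega\le Cm\log^2m$. This implies the theorem. $\square$

## 6 The ball and a scalar correction

When the norms of the queries vary, even indefinite weights cannot give a count that is polynomial in $\omega$ and $\log(n/\delta)$.

**Theorem 10.** *Put $\nu=d+1$ for the polynomial kernel and $\nu=1$ for the Gaussian kernel. Every scheme that is $(1/2,\delta)$-accurate on the unit ball of $\mathbb R^n$ satisfies*

$$m\ge\frac c\nu\min\big\{\delta^{-1/2},\ e^{n/128},\ e^{3\omega^2/8}\big\}.$$

*Proof.* Let $N=\lfloor\min\{1/(2\delta),e^{n/64},e^{3\omega^2/4}\}\rfloor$. Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_N$ with $u_i^\top u_j\le1/4$ for $i\ne j$. Put $x_{ij}=(u_i+u_j)/2$ and

$$B_{ij}=\frac{\tilde k(x_{ij},x_{ij})}{W(x_{ij})^2\,\kappa(1)}.$$

For each landmark $z$, the matrix $(\kappa(z^\top x_{ij}))_{ij}$ has rank at most $\nu$, by the binomial theorem or by factoring the exponential. The matrix $B$ is a linear combination of $m^2$ entrywise products of two such matrices. Hence $\operatorname{rank}B\le m^2\nu^2$.

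The expected number of inaccurate entries with $i\le j$ is at most $\delta N^2\le N/2$. Fix a realization with no more than this number, and delete one index for each inaccurate entry. A principal submatrix $B'$ of order $N'\ge N/2$ remains.

The diagonal entries of $B'$ lie in $[1/2,3/2]$. For $i\neq j$ we have $|x_{ij}|^2\le5/8$, so the other entries have modulus at most $\frac32\kappa(5/8)/\kappa(1)\le\frac32e^{-3\omega^2/8}$. The trace bound for rank gives

$$m^2\nu^2\ge\frac{(\operatorname{tr}B')^2}{\|B'\|_F^2}\ge\frac{N'^2/4}{\frac94\big(N'+N'^2e^{-3\omega^2/4}\big)}\ge\frac N{36}.\qquad\square$$

For $n\ge d$ and $\delta=e^{-d}$, the polynomial bound is exponential in $d$. The proof uses only diagonal queries, and each such query lies on a circle inside the ball. It therefore applies to any single scheme meant to serve all such circles.

The obstruction comes from the radial size of the features. It disappears if each feature vector is multiplied by $a(x)=\kappa(|x|^2)^{1/2}$.

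**Theorem 11.** *Let $\varepsilon\le1/10$ and $\delta\le1/100$, and use $a(x)a(y)\tilde k(x,y)$ in place of $\tilde k(x,y)$ in (2). For either kernel and every $n\ge1$, the least size of a positive scheme that is $(\varepsilon,\delta)$-accurate on the unit ball lies between $c\omega$ and $C_{\varepsilon,\delta}\,\omega$.*

*It is at most $C_\varepsilon\,\omega\log^{C_\varepsilon}(1/\delta)$ for the Gaussian kernel, and also for the polynomial kernel when $d\ge C_\varepsilon\log(1/\delta)$.*

*Proof.* For the Gaussian kernel $a=1/W$. The proof of Theorem 3 then applies unchanged on the ball.

For the polynomial kernel, $\tilde k$ must approximate the normalized kernel. Put $s=|x|^2$, $s'=|y|^2$, $\Delta=x-y$ and $w=\Delta^\top(I+xx^\top)^{-1}\Delta\ge|\Delta|^2/2$. Then

$$\frac{k(x,y)}{a(x)a(y)}=\Big(1-\frac w{1+s'}\Big)^{d/2}=\exp\Big(-\frac{dw}{2(1+s')}\Big)+O(1/d). \tag{17}$$

Let $\eta=c\varepsilon$. Choose finitely many points $s_b\in[0,1]$ and continuous functions $q_b$ supported within distance $\eta$ of $s_b$, such that $\sum_bq_b(s)^2=\sqrt{1+s}$ on $[0,1]$. Put $\psi_b(u)=\exp(-u^2/4+iu\sqrt{d/(1+s_b)})$ and $\Sigma=I+(xx^\top+yy^\top)/2$. A Gaussian integral gives

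$$\sum_bq_b(s)q_b(s')\,\mathbb E\,\psi_b(g^\top x)\overline{\psi_b(g^\top y)}=\sum_b\frac{q_b(s)q_b(s')}{\sqrt{\det\Sigma}}\exp\Big(-\frac{d\,\Delta^\top\Sigma^{-1}\Delta}{2(1+s_b)}\Big). \tag{18}$$

As $d\to\infty$, expressions (17) and (18) differ by $O(\eta)+o(1)$, uniformly in $n,x,y$. If $|\Delta|\ge d^{-1/4}$, both are $o(1)$. Otherwise $s'=s+o(1)$ and $\det\Sigma=1+s+o(1)$. Every exponent contributing to (18) is then $1+O(\eta)+o(1)$ times the exponent in (17). The claim follows from $\sup_{t\ge0}|e^{-t}-e^{-\lambda t}|\le C|\lambda-1|$ for $\lambda\in[1/2,2]$.

We now make four approximations in (18), each with error a small multiple of $\varepsilon$.

1. Replace each $q_b$ on $[0,2]$ by a polynomial of degree $p=p(\varepsilon)$.
2. Replace $|x|^2$ by $J^{-1}\sum_{i\le J}(h_i^\top x)^2$, and likewise $|y|^2$. Here the $h_i$ are independent standard Gaussian vectors and $J=\lceil C_\varepsilon\log(1/\delta)\rceil$.
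3. Replace the expectation by an average over $L=\lceil C_\varepsilon\log(1/\delta)\rceil$ further Gaussian vectors $g_l$.
4. On $[-T,T]$, where $T=C_\varepsilon\sqrt{\log(1/\delta)}$, replace $\psi_b$ by its Taylor polynomial of degree $r=\lceil C_\varepsilon(T\sqrt d+T^2)\rceil$.

The last step follows from Cauchy's estimate on $|u|=2T$. Chi-square, Hoeffding and Gaussian tail bounds show that the total failure probability is at most $\delta$.

Each resulting feature has total degree at most $2p$ in the $h_i^\top x$, and degree at most $r$ in one $g_l^\top x$. If $d\ge C_\varepsilon\log(1/\delta)$, then $2p+r\le d$. Lemma 1 realizes the features, to any desired precision, with at most $L(J+1)^{2p}(r+1)$ landmarks. This gives the stated bound.

For fixed $\varepsilon,\delta$, only boundedly many degrees remain. For these use $(1+J^{-1}\sum_{i\le J}(h_i^\top x)(h_i^\top y))^d$, with $J$ depending only on $\varepsilon,\delta$, to approximate $k$ itself. The factor $a$ must then be omitted. **Thus, in this bounded range of degrees, the upper bound is proved with the scalar factor equal to $1$.** The first assertion is to be read with that choice: $a(x)=\kappa(|x|^2)^{1/2}$, except that $a=1$ for polynomial degrees $d<C_\varepsilon\log(1/\delta)$. The features in this range are monomials of degree at most $d$ in $J$ linear forms, so Lemma 1 gives a size depending only on $\varepsilon,\delta$.

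The lower bound holds for any positive factor $a$. Place points at spacing $5/\omega$ along a diameter. Consecutive points have normalized kernel at most $e^{-25/4}<0.01$. As in Theorem 9, the function $\zeta^\top M^{1/2}K(Z,\cdot)$ changes sign between each consecutive pair with probability at least $0.4$. Lemma 5 gives $3m\ge0.4\lfloor2\omega/5\rfloor$. $\square$

## 7 A projection control and what remains open

The change of weights is necessary, even when the landmarks may depend on the manifold.

**Proposition 12.** *Suppose a plain or ridge-regularized Nyström approximation is $(1/10,1/100)$-accurate on a great sphere $S^D\subset S^{n-1}$, $D\ge1$. For either kernel and any landmark law,*

$$m\ge\max\{(D+1)/4,\ c_D\,\omega^D\},$$

*where $c_D>0$ depends only on $D$.*

*Proof.* Normalize the kernel to have diagonal one on the sphere. Let $\phi$ be its feature map, and put $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$ for uniform $x\in S^D$. The operator $\Sigma$ has trace one, and its nonzero eigenvalues are those of the kernel integral operator.

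The kernel is nonnegative and has constant row integrals. Its largest eigenvalue therefore belongs to the constants and equals $\lambda_0=\mathbb E\,k(x,y)$. Each nonconstant spherical harmonic space has dimension at least $D+1$, so every other eigenvalue is at most $1/(D+1)$.

By (7), $\lambda_0\le C_D\omega^{-D}$. Also $\lambda_0\le0.6$, because $t=x^\top y$ is symmetric and the normalized kernel is at most $(1+t)/2$ or $e^{t-1}$, respectively.

Let $P$ project onto the span of the landmark features. Then $0\le\tilde k(x,x)\le\|P\phi(x)\|^2$. Accuracy and the Ky Fan maximum principle give

$$0.89\le\mathbb E\operatorname{tr}(P\Sigma)\le\min\Big\{m\lambda_0,\ \lambda_0+\frac m{D+1}\Big\}.$$

Both bounds follow. $\square$

With the Nyström weights, a great $D$-sphere thus requires order $\omega^D$ landmarks or more, and the whole sphere requires at least $n/4$. With the weights of Section 3, $O(\omega)$ oblivious landmarks suffice at the same accuracy.

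Several questions remain. The factor $\log^2\omega$ in (3) may be an artifact of the proof. Theorem 9 does not treat indefinite weights, and it does not determine the count when $n$ is much smaller than $\omega$. Theorem 3 does not cover polynomial kernels whose degree is below the entropy of the manifold. Theorem 10 gives no exponential bound at constant failure probability. Finally, the weights in Lemma 1 are high-order finite differences, and we claim no numerical stability for them.
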